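# The critical Schatten exponent for sums of squares with sublevel sets of minimal volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhasov and Lasserre showed that a Euclidean ball has the least volume among sublevel sets of sums of squares of degree $d$ whose Gram matrix has Schatten $p$-norm at most one, for $p\ge1$. We determine how far $p$ can be lowered if this is to hold in all dimensions. For $d=2$ and for $d$ divisible by $4$, every $p>0$ is admissible. For all other even $d$, the ball is optimal in every dimension if and only if
$$p\ \ge\ p_d=\frac{4}{2+d\log\frac{d}{d-2}}.$$
For $p<p_d$, explicit unbounded sublevel sets do better in high dimension. For $1/2<p<p_d$ they are optimal up to a factor independent of the dimension.

## Introduction

Lasserre [Las16] asked which forms $f$ of even degree $d$ in $n$ variables minimize the volume of $\{f\le1\}$ when the size of their representation is bounded. For sums of squares he measured size by the trace of a Gram matrix, the usual convex substitute for the number of squares. Kozhasov and Lasserre [KL19] wrote Gram matrices in the basis of rescaled monomials. They proved that the optimal form is then a multiple of $|x|^d$ for every orthogonally invariant matrix norm, in particular for the Schatten $p$-norms with $p\ge1$. Their companion result on invariant norms of forms was extended to intrinsic and dual volumes in [LN25, Prop. 4.15]. Further properties of the volume as a function of the Gram matrix were obtained in [KL22].

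These extremal results rest on convexity: the optimal form is unique, hence invariant under rotations. The argument stops at $p=1$. The exponents $p<1$ are nevertheless natural here, since $\sum_i\lambda_i(G)^p$ tends to the rank of $G$ as $p\to0$. This is why Schatten quasi-norms are used in rank minimization, see for example [MF12]. We know of no earlier result on the volume problem in this range.

### Contribution

For $d=2$ and for $4\mid d$ the extension to all $p>0$ is elementary. For $d=6,10,14,\dots$ we prove the following.

- If $p_d\le p\le1$, the ball is the unique minimizer in every dimension. If $p<p_d$, no minimizer is a ball once $n$ is large.
- For fixed $d$ and $1/2<p<p_d$ we find the minimal volume up to a factor independent of $n$.
- We bound the volume from below in terms of the eigenvalues of the Gram matrix. Under boundedness assumptions on the normalized spectrum, the bound is attained up to a factor independent of $n$.

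We also correct the optimal value stated in [KL19] for $1\le p<\infty$.

The main tool is an upper bound for the moment matrix of an ellipsoid. For the sphere the spectrum of this matrix is classical; see [GM21, Sec. 6] and [NAB25] for recent treatments. For anisotropic Gaussian measures, related eigenvalue estimates up to constant factors are given in [WL25]. We need an estimate that becomes an equality at the sphere.

## 1. Main results

Let $n\ge2$ and $d=2k$. We write $v(f)=\operatorname{vol}\{f\le1\}$ and denote by $\omega_n$ the volume of the unit ball. Let $m(x)\in\mathbb R^N$ be the vector of rescaled monomials $\sqrt{\binom k\alpha}\,x^\alpha$, $|\alpha|=k$. We identify $h\in\mathbb R^N$ with the form $h\cdot m(x)$, so that the Euclidean norm $\|h\|$ is its Bombieri norm. For a positive semidefinite $N\times N$ matrix $G$ and $p>0$ put
$$f_G(x)=m(x)^tG\,m(x),\qquad \|G\|_p=\Big(\sum_i\lambda_i(G)^p\Big)^{1/p}.$$
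We study the problem
$$\mathbf P_p:\qquad \mathrm{opt}_p=\min\{v(f_G):\ G\succeq0,\ \|G\|_p\le1\}.$$
The minimum exists because $v$ is lower semicontinuous [Las16]. By homogeneity it equals the minimum of $\|G\|_p^{n/d}v(f_G)$ over nonzero $G\succeq0$.

The form $|x|^d$ has a distinguished Gram matrix $G_0$. For even $k$ we take $G_0=hh^t$ with $h=|x|^k$. For odd $k$ we take
$$G_0=\sum_{i=1}^n\ell_i\ell_i^t,\qquad \ell_i=x_i|x|^{k-1},\qquad \kappa:=\|\ell_i\|^2=\prod_{l=1}^{(k-1)/2}\frac{n+2l}{2l+1}.$$
The $\ell_i$ are orthogonal, so in this case $G_0$ has $n$ nonzero eigenvalues, all equal to $\kappa$. In both cases the value of $\mathbf P_p$ at $G_0/\|G_0\|_p$ is
$$\mathrm{ball}_p=\|G_0\|_p^{n/d}\,\omega_n .$$
Finally, let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$ and let $M=\int m(x)m(x)^t\,d\sigma$.

**Proposition 1.1.** *If $1\le p<\infty$ and $1/p+1/q=1$, then $\mathrm{opt}_p=\|M\|_q^{-n/d}\omega_n$. In particular $\mathrm{opt}_1=\mathrm{ball}_1$. If $d=2$ or $4\mid d$, then $\mathrm{opt}_p=\mathrm{ball}_p$ for all $0<p\le1$.*

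**Remark 1.2.** The value given in [KL19, Thm. 1.10 and Cor. 1.12] (arXiv version) is $N^{n/dp}\omega_n$, which is too large when $d\ge4$. The proof there correctly shows that the optimal form is proportional to $|x|^d$. It then normalizes this form by the Gram matrix $\mathrm{id}_N$, which need not have the smallest norm. For $d=4$, for instance, $\operatorname{tr}G_0=n$, whereas $N=n(n+1)/2$.

### 1.1. The critical exponent

In the rest of this section $k\ge3$ is odd. The function
$$Q(s)=\frac12+\frac s2\log\frac s{s-1}=1+\frac12\sum_{i\ge1}\frac{s^{-i}}{i+1},\qquad s>1,$$
decreases from $+\infty$ to $1$, and $p_d=1/Q(k)$.

**Theorem 1.3.** *Let $d\ge6$, $d\equiv2\pmod4$, and $0<p\le1$.*

*(a) If $p\ge p_d$, then for every $n\ge2$ the matrix $G_0/\|G_0\|_p$ is the unique optimal solution of $\mathbf P_p$. Thus*
$$v(f_G)\ \ge\ \big(\kappa\,n^{1/p}\big)^{n/d}\,\omega_n\qquad\text{whenever } G\succeq0,\ \|G\|_p\le1 .$$

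*(b) If $p<p_d$, then for all sufficiently large $n$ one has $\mathrm{opt}_p<\mathrm{ball}_p$, and no optimal form is proportional to $|x|^d$.*

One has $p_6\approx0.9024$, $p_{10}\approx0.9453$ and $p_d=1-\frac1{2d}+O(d^{-2})$. So the range $p\ge1$ of [KL19] can be enlarged in each degree, but not in all degrees at once.

For part (a) we apply Jensen's inequality on an ellipsoid adapted to $G$, which is found by Brouwer's fixed point theorem. Part (b) combines an explicit example with the Borsuk–Ulam theorem. The proofs are in Section 3.

The threshold cannot be detected by perturbing the ball. This follows from the next statement, since $1-\frac1{d-1}<p_d$.

**Proposition 1.4.** *Let $d\ge6$, $d\equiv2\pmod4$, and $1-\frac1{d-1}<p\le1$. For every $n\ge2$ the matrix $G_0/\|G_0\|_p$ is a local minimizer of $\mathbf P_p$.*

### 1.2. Below the critical exponent

For $0<p<p_d$ define $s\in(1,k)$ by $Q(s)=1/p$, and put
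$$\Delta=\int_s^k\big(Q(s)-Q(t)\big)\frac{dt}t\ >\ 0 .$$

**Theorem 1.5.** *Let $d\ge6$, $d\equiv2\pmod4$, and $0<p<p_d$.*

*(a) There is $C=C(d,p)$ such that $\mathrm{opt}_p\le C\,e^{-n\Delta/d}\,\mathrm{ball}_p$ for all $n\ge2$.*

*(b) If $p>1/2$, then $\mathrm{opt}_p\ge e^{-n\Delta/d}\,\mathrm{ball}_p$ for all sufficiently large $n$.*

The bound in (a) is achieved by a multiple of
$$\Big(\sum_{i\le r}x_i^2\Big)\Big(\sum_{i\le r}x_i^2+\beta\sum_{i>r}x_i^2\Big)^{k-1},\qquad r=\Big\lceil\frac{sn}k\Big\rceil,\quad \beta=\sqrt{\frac{kr}{kr-n}} .$$
This form is a sum of $r$ squares. Its sublevel set contains a linear subspace of dimension $n-r$.

### 1.3. Gram matrices with prescribed spectrum

For $d=2$ the spectrum determines the volume: $v(f_G)=\omega_n\prod_i\lambda_i(G)^{-1/2}$. The next theorem is a counterpart of this formula. For $a\ge0$ let $\theta(a)$ be the positive root of
$$a\,\theta+(k-1)\,\theta^2=k. \tag{1.1}$$
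The function $\theta$ decreases from $\theta(0)=\sqrt{k/(k-1)}$ to $0$, and $\theta(1)=1$.

**Theorem 1.6.** *Let $d\ge6$, $d\equiv2\pmod4$. Let $a_1\ge\dots\ge a_N\ge0$ satisfy $\sum_{i\le n}\theta(a_i)^2=n$.*

*(a) If $a_1\le(n-k)/2$, then every symmetric $G$ with eigenvalues $\kappa a_1,\dots,\kappa a_N$ satisfies*
$$v(f_G)\ \ge\ \omega_n\exp\Big(-\frac1n\sum_{i>n}a_i\Big)\prod_{i\le n}\theta(a_i)^{1/2}.$$

*(b) If $a_1\le K$, then some symmetric $G$ with these eigenvalues satisfies*
$$v(f_G)\ \le\ C(d,K)\,\omega_n\prod_{i\le n}\theta(a_i)^{1/2}.$$

The condition $\sum_{i\le n}\theta(a_i)^2=n$ is a normalization: every $G\succeq0$ of rank greater than $n/k$ has exactly one positive multiple that satisfies it. If $a_1\le K$, $\sum_{i>n}a_i\le Kn$ and $n\ge2K+k$, the two bounds differ by at most a factor depending only on $d$ and $K$.

### 1.4. Probabilistic interpretation

One has $\int_{\mathbb R^n}e^{-f}dx=\Gamma(1+n/d)\,v(f)$, see [Las16]. Hence $\mathbf P_p$ amounts to minimizing $\|G\|_p$ over probability densities of the form $e^{-f_G}$. For $p_d\le p\le1$ the optimal density is rotation invariant. For $p<p_d$ and large $n$, no optimal density is.

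## 2. Preliminaries and auxiliary results

For a nonzero nonnegative form $f$ of degree $d$, polar coordinates and Jensen's inequality give
$$v(f)=\omega_n\int f^{-n/d}d\sigma\ \ge\ \omega_n\Big(\int f\,d\sigma\Big)^{-n/d}.$$
For a positive definite $n\times n$ matrix $T$ let $M_T=\int m(T^{1/2}x)\,m(T^{1/2}x)^t\,d\sigma$. Applying the last inequality to $f_G(T^{1/2}x)$, we get
$$\big(\omega_n/v(f_G)\big)^{d/n}\ \le\ (\det T)^{-k/n}\operatorname{tr}(GM_T). \tag{2.1}$$

Since $m(x)\cdot m(y)=(x\cdot y)^k$, the matrix $M$ acts on forms by
$$(Mh)(y)=\int(x\cdot y)^kh(x)\,d\sigma(x).$$
By the Funk–Hecke formula, its eigenspaces are $|x|^{k-l}\mathcal H_l$, where $\mathcal H_l$ is the space of harmonic forms of degree $l\le k$, $l\equiv k\pmod 2$. The eigenvalues are (see, e.g., [NAB25])
$$\mu_l=\frac{k!\,\Gamma(n/2)}{2^k\big(\frac{k-l}2\big)!\;\Gamma\big(\frac{k+l+n}2\big)},\qquad\text{so that}\qquad\frac{\mu_{l+2}}{\mu_l}=\frac{k-l}{k+l+n}.$$
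In particular, the top eigenspace of $M$ is the range of $G_0$.

In the rest of this section $k=2j+1\ge3$. We put
$$\mu=\mu_1=\frac1{n\kappa},\qquad \rho=\frac{\mu_3}{\mu_1}=\frac{k-1}{n+k+1},\qquad \eta=\frac\rho{1+\rho}=\frac{k-1}{n+2k}.$$

We use a classical identity for Dirichlet averages [Car77], also known as Feynman's formula. If $Y$ has the Dirichlet distribution with parameters $c_l>0$, and $c=\sum_lc_l$, then
$$\mathbb E\Big(\sum_lw_lY_l\Big)^{-c}=\prod_lw_l^{-c_l}\qquad\text{for all }w_l>0. \tag{2.2}$$

For $\gamma\in\mathbb N^n$ let $\mathbb E_{i,\gamma}$ denote expectation for the probability measure proportional to $x_i^2x^{2\gamma}d\sigma$. Under this measure $Y=(x_1^2,\dots,x_n^2)$ is Dirichlet with parameters $c_l=\frac12+\delta_{il}+\gamma_l$. For $z\in\mathbb R^n$ put
$$g_{i,z}(x)=x_i\Big(\sum_lz_lx_l^2\Big)^j .$$

**Lemma 2.1.** *One has*
$$(Mg_{i,z})(y)=\mu\sum_{|\gamma|=j}\binom j\gamma\,\mathbb E_{i,\gamma}\big[(z\cdot Y)^j\big]\,y^{e_i+2\gamma},\qquad \|g_{i,z}\|^2=\kappa\,\mathbb E_{i,0}\Big(\sum_lz_l^2Y_l\Big)^j.$$

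*Proof.* Expand $(x\cdot y)^k$. By parity only the monomials $y^{e_i+2\gamma}$ occur in $Mg_{i,z}$, with coefficients
$$\binom k{e_i+2\gamma}\int x_i^2x^{2\gamma}(z\cdot Y)^jd\sigma .$$
For $z=(1,\dots,1)$ the identity $M\ell_i=\mu\ell_i$ gives
$$\binom k{e_i+2\gamma}\int x_i^2x^{2\gamma}d\sigma=\mu\binom j\gamma .$$
This proves the first formula. It also gives
$$\|g_{i,z}\|^2=\sum_{|\gamma|=j}\binom j\gamma^2\binom k{e_i+2\gamma}^{-1}z^{2\gamma}=\frac1\mu\int x_i^2\Big(\sum_lz_l^2x_l^2\Big)^jd\sigma,$$
which is the second formula, because $\int x_i^2d\sigma=1/n$. ∎

The next lemma is the estimate for moment matrices of ellipsoids.

**Lemma 2.2.** *For a positive definite $n\times n$ matrix $\Theta$ let*
$$U=\frac{\mathrm{id}_n+\rho\,\Theta^2}{1+\rho},\qquad T=\Theta\,U^{-1}.$$
*There is a linear isometry $V=V_\Theta:\mathbb R^n\to\mathbb R^N$, depending continuously on $\Theta$, such that*
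$$M_T\ \preceq\ \mu\Big(\sqrt{\det U}\;V\Theta V^t+\rho\,\lambda_{\max}(T)^k\,(\mathrm{id}_N-VV^t)\Big). \tag{2.3}$$
*For $\Theta=\mathrm{id}_n$ one has $\kappa VV^t=G_0$.*

*Proof.* First let $\Theta,U,T$ be diagonal, with entries $\theta_l,u_l,t_l$. Then $M_T=D^{1/2}MD^{1/2}$, where $D=\operatorname{diag}(t^\alpha)$. The entry $M_{\alpha\beta}$ is positive if $\alpha\equiv\beta\pmod2$ and zero otherwise. So $M$ and $M_T$ are block diagonal, with one entrywise positive block for each parity class. Call $\{e_i+2\gamma:|\gamma|=j\}$ the $i$-th block. Let $\Lambda_i$ be the Perron eigenvalue of $M_T$ on this block, and let $Ve_i$ be its positive unit eigenvector. These $n$ vectors are orthonormal.

On the $i$-th block $M$ has the simple eigenvalue $\mu$. Apart from these $n$ eigenvalues, all eigenvalues of $M$ are at most $\rho\mu$. Apply the min–max principle in each block, using $D\preceq\lambda_{\max}(T)^k\,\mathrm{id}_N$. It shows that the eigenvalues of $M_T$ on the orthogonal complement of the range of $V$ are at most $\rho\mu\,\lambda_{\max}(T)^k$. Thus (2.3) will follow from
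$$\Lambda_i\le\mu\,\theta_i\sqrt{\det U}. \tag{2.4}$$

The matrix $M_T$ is similar to $MD$, which we apply to the form $g_{i,u}$. We have $Dg_{i,u}=t_ig_{i,z}$, where $z_l=u_lt_l^2=\theta_l^2/u_l$. The definition of $U$ says that
$$1-\rho(z_l-1)=1/u_l .$$
For $|\gamma|=j$ the Dirichlet parameters of $\mathbb E_{i,\gamma}$ have sum $c=n/2+1+j=j/\rho$. With $w=z\cdot Y$, we therefore have
$$w^j\le e^{c\rho(w-1)}\le\big(1-\rho(w-1)\big)^{-c}=\Big(\sum_lY_l/u_l\Big)^{-c}.$$
By (2.2), $\mathbb E_{i,\gamma}[w^j]\le u_iu^\gamma\sqrt{\det U}$. Since $t_iu_i=\theta_i$, Lemma 2.1 now gives the coefficientwise inequality
$$MD\,g_{i,u}\ \le\ \mu\,\theta_i\sqrt{\det U}\;g_{i,u}.$$
All coefficients of $g_{i,u}$ in the $i$-th block are positive. The Collatz–Wielandt bound [HJ13, Sec. 8.1] yields (2.4).

It remains to define $V$ without coordinates. For a unit eigenvector $e$ of $\Theta$ put $\ell_e=(e\cdot x)|x|^{k-1}$ and
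$$V_\Theta e=\lim_{\nu\to\infty}M_T^\nu\ell_e\,/\,\|M_T^\nu\ell_e\| .$$
In an orthonormal eigenbasis containing $e$, this limit is the Perron vector chosen above. The stabilizer of $\Theta$ in $O(n)$ acts transitively on the unit sphere of each eigenspace of $\Theta$, so the denominators are constant on that sphere. Hence the formula defines a linear map on each eigenspace, and therefore on $\mathbb R^n$.

By construction $V_{O\Theta O^t}=R(O)V_\Theta O^t$ for $O\in O(n)$, where $R(O)$ is the orthogonal map $h\mapsto h\circ O^t$ of $\mathbb R^N$. Also $M_{OTO^t}=R(O)M_TR(O)^t$. So (2.3) holds for all $\Theta$. Perron eigenvalues are simple, so $V_\Theta$ is continuous on diagonal matrices. Continuity on all positive definite matrices follows from equivariance and compactness of $O(n)$. For $\Theta=\mathrm{id}_n$ we have $Ve_i=\ell_i/\sqrt\kappa$. ∎

Next we need a function of one variable. With $\theta=\theta(a)$ define
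$$\psi(a)=a\theta-1+j(\theta^2-1)-k\log\theta=-j(\theta^2-1)-k\log\theta . \tag{2.5}$$
The two expressions agree by (1.1). By the same equation, the partial derivative of the first one with respect to $\theta$ vanishes. Together with $\log\theta^2\le\theta^2-1$, this gives
$$\psi'(a)=\theta(a),\qquad \psi(0)=-Q(k),\qquad \psi(a)\ge\Big(j+\frac k2\Big)\big(1-\theta(a)^2\big). \tag{2.6}$$
For $1<s\le k$ put $A(s)=\sqrt{\frac{k(k-1)}{s(s-1)}}$. From (1.1) one checks that
$$\theta(A(s))^2=\theta(0)^2\Big(1-\frac1s\Big),\qquad A(s)\,\theta(A(s))=\frac ks . \tag{2.7}$$

**Lemma 2.3.** *Let $1<s\le k$ and $p=1/Q(s)$. Then for all $a\ge0$,*
$$\psi(a)\ \le\ -Q(k)+\frac k{sp}\Big(\frac a{A(s)}\Big)^p .$$
*Moreover, $\psi(a)\le(a^p-1)/p$ for all $a\ge0$ and all $p\ge p_d$.*

*Proof.* Let $F(a)$ be the right-hand side minus the left-hand side. Then $F(0)=0$. By (2.5) and (2.7),
$$\psi(A(s))-\psi(0)=\frac k{2s}+\frac k2\log\frac s{s-1}=\frac k{sp},\qquad\psi'(A(s))=\frac k{sA(s)}.$$
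So $F$ and $F'$ both vanish at $A(s)$.

The derivative $F'(a)$ has the sign of $C-a^{1-p}\theta(a)$ for a constant $C>0$, and
$$a^{1-p}\theta=\big(k-(k-1)\theta^2\big)^{1-p}\theta^p .$$
This is a strictly log-concave function of $\theta\in(0,\theta(0))$ that tends to zero at both ends. Hence $F'$ has at most two zeros, and it is positive near $0$ and near $\infty$. One zero is $A(s)$, and Rolle's theorem gives another in $(0,A(s))$. Thus $F$ increases from $0$, decreases back to $0$ at $A(s)$, and increases afterwards. So $F\ge0$.

For $s=k$ this is the second claim with $p=p_d$. It extends to $p\ge p_d$ because $(a^p-1)/p=\int_1^at^{p-1}dt$ is nondecreasing in $p$. ∎

The function $\theta\mapsto(1+\rho)\theta/(1+\rho\theta^2)$ increases for $\theta^2\le1/\rho$, and $\theta(0)^2\le1/\rho$. So if $\Theta\preceq\theta(0)\,\mathrm{id}_n$ in Lemma 2.2, then
$$\lambda_{\max}(T)\le\tau:=\sqrt{\frac k{k-1}}\,\Big(1+\frac1{n+2k}\Big)^{-1}.$$

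**Lemma 2.4.** *One has $\tau^k<2$ and $\rho\,\tau^k<n^{1-Q(k)}$.*

*Proof.* First, $\tau^k\le(k/(k-1))^{k/2}\le(3/2)^{3/2}<2$. Put $\delta=Q(k)-1$. The series for $Q$ gives $\delta\le\frac1{4(k-1)}$. Using $\log(1+1/x)\ge1/(x+1)$, we get
$$\log(\tau^kn^\delta)\le\delta(1+\log n)+\frac12-\frac k{n+2k+1}.$$
Since $k-1\ge2$,
$$\rho^{-(k-1)}=\Big(1+\frac{n+2}{k-1}\Big)^{k-1}\ge\frac{(n+4)^2}4\ge4n>en .$$
Hence $\delta(1+\log n)\le\frac14\log\frac1\rho$. Also
$$\frac12-\frac k{n+2k+1}=\frac{n+1}{2(n+2k+1)}\le\frac{1-\rho}2\le\frac12\log\frac1\rho .$$
Thus $\rho\,\tau^kn^\delta\le\rho^{1/4}<1$. ∎

The lower bounds of Sections 1.1–1.3 all come from the following inequality.

**Proposition 2.5.** *Let $G\succeq0$ be nonzero, with eigenvalues $\kappa a_1\ge\dots\ge\kappa a_N$. There are numbers $0\le b_i\le a_i$, with $b_i=0$ for $i>n$, such that*
$$d\log\frac{\omega_n}{v(f_G)}\ \le\ \sum_{i\le n}\psi(b_i)+\varepsilon\sum_{i\le N}(a_i-b_i), \tag{2.8}$$
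*where*
$$\varepsilon=\rho\,\tau^k\exp\Big(\frac\eta2\sum_{i\le n}\big(1-\theta(b_i)^2\big)\Big).$$
*If equality holds in (2.8) and $b_i=a_i$ for all $i$, then $G=G_0$.*

*Proof.* The map $\Theta\mapsto\theta(\kappa^{-1}V_\Theta^tGV_\Theta)$, defined by functional calculus, is continuous. It sends the compact convex set
$$\{\Theta:\ \theta(a_1)\,\mathrm{id}_n\preceq\Theta\preceq\theta(0)\,\mathrm{id}_n\}$$
into itself. By Brouwer's theorem it has a fixed point $\Theta$. Let $U,T,V$ be as in Lemma 2.2, and let $b_1\ge\dots\ge b_n$ be the eigenvalues of $B=\kappa^{-1}V^tGV$. Cauchy interlacing gives $0\le b_i\le a_i$. The matrix $\Theta=\theta(B)$ has eigenvalues $\theta_i=\theta(b_i)$.

Put $E=\exp\big(\frac\eta2\sum_i(\theta_i^2-1)\big)$, so that $\varepsilon=\rho\tau^k/E$. The eigenvalues of $U$ are $1+\eta(\theta_i^2-1)$. Hence $\det U\le E^2$, with equality only for $\Theta=\mathrm{id}_n$. By (2.3) and $\kappa\mu=1/n$,
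$$\operatorname{tr}(GM_T)\le\frac{EX}n,\qquad\text{where}\quad X=\sum_{i\le n}b_i\theta_i+\varepsilon\sum_{i\le N}(a_i-b_i).$$
Insert this in (2.1), and use $\det T\ge E^{-2}\prod_i\theta_i$ and $n\log(X/n)\le X-n$. We obtain
$$d\log\frac{\omega_n}{v(f_G)}\le-k\sum_i\log\theta_i+(2k+n)\log E+X-n .$$
Since $(2k+n)\eta/2=j$, this is (2.8).

Equality forces $\Theta=\mathrm{id}_n$, that is, $B=\mathrm{id}_n$. If moreover $b_i=a_i$ for all $i$, then $\operatorname{tr}G=\operatorname{tr}(V^tGV)$. So $G$ vanishes on the orthogonal complement of the range of $V$, and $G=\kappa VV^t=G_0$. ∎

To show that no ball is optimal, it is not enough to improve on $G_0$, since $|x|^d$ has many other Gram matrices. The last lemma deals with them.

**Lemma 2.6.** *Let $0<p<1$. If some optimal form of $\mathbf P_p$ is proportional to $|x|^d$, then $\mathrm{opt}_p=\mathrm{ball}_p$.*

*Proof.* Rescale the optimal matrix $G$ so that $f_G=|x|^d$. Write $G=\sum_{i\le r}\lambda_ih_ih_i^t$ with $\lambda_i>0$ and orthonormal $h_i$, and put $S=\sum_i\lambda_i^p$. The $h_i$ are odd and have no common zero on the sphere. By the Borsuk–Ulam theorem, $r\ge n$.

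Keep the $h_i$ fixed. The function
$$\frac dn\log v\Big(\sum_i\lambda_ih_i^2\Big)+\frac1p\log\sum_i\lambda_i^p$$
is smooth near $(\lambda_1,\dots,\lambda_r)$ and has a minimum there. Differentiating, we find
$$\lambda_i^{p-1}/S=\int h_i^2\,d\sigma\le\mu .$$
Hence $S\ge n(\mu S)^{-p/(1-p)}$, which means $S\ge n^{1-p}\mu^{-p}=\|G_0\|_p^p$. Thus $\mathrm{opt}_p=\|G\|_p^{n/d}\omega_n\ge\mathrm{ball}_p$. The reverse inequality always holds. ∎

## 3. Proof of main results

**Proof of Proposition 1.1.** Let $p\ge1$ and $\|G\|_p\le1$. By (2.1) with $T=\mathrm{id}_n$ and Hölder's inequality, $v(f_G)\ge\|M\|_q^{-n/d}\omega_n$. Hölder's inequality is an equality for the normalized multiple of $M^{q-1}$ if $p>1$, and for that of $G_0$ if $p=1$. These matrices commute with the action of $O(n)$. So their forms are constant on the sphere, and (2.1) is an equality too.

Let $p<1$. If $4\mid d$, use $\|G\|_p\ge\|G\|_1$, which is an equality for the rank one matrix $G_0$. If $d=2$, use $v(f_G)=\omega_n(\det G)^{-1/2}$ and the inequality of arithmetic and geometric means. ∎

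**Proof of Theorem 1.3(a).** Scale a nonzero $G\succeq0$ so that $\|G\|_p=\|G_0\|_p$, that is, $\sum_ia_i^p=n$. We must show that $v(f_G)\ge\omega_n$, with equality only for $G=G_0$. Take $b_i$ and $\varepsilon$ from Proposition 2.5. By Lemma 2.3,
$$\sum_{i\le n}\psi(b_i)\le\frac1p\sum_{i\le n}(b_i^p-1)\le0 .$$
The last inequality in (2.6) then gives $\sum_{i\le n}\theta(b_i)^2\ge n$, so $\varepsilon\le\rho\tau^k$. We have $a_1\le n^{1/p}$ and $1/p\le Q(k)$. Lemma 2.4 therefore shows that
$$\varepsilon<n^{1-1/p}\le a^{p-1}\qquad\text{for }0<a\le a_1 .$$
Integrating, we get $\varepsilon(a_i-b_i)\le(a_i^p-b_i^p)/p$, with equality only if $b_i=a_i$. Now (2.8) yields
$$d\log\frac{\omega_n}{v(f_G)}\le\frac1p\Big(\sum_{i\le N}a_i^p-n\Big)=0 .$$
If equality holds, then $G=G_0$ by Proposition 2.5. ∎

**Proof of Proposition 1.4.** Let $\sum_ia_i^p=n$ and let $G$ be close to $G_0$. Then $a_i$ is close to $1$ for $i\le n$ and close to $0$ for $i>n$. We have $\theta(b_i)\ge\theta(a_1)$, which is close to $1$, and $\rho\tau^k<1$. So $\varepsilon\le\min\{1,\theta(a_1)\}$ in a neighbourhood of $G_0$. As $\psi'\ge\theta(a_1)$ on $[0,a_1]$, the right-hand side of (2.8) is at most
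$$\sum_{i\le n}\psi(a_i)+\sum_{i>n}a_i .$$
Next, $\psi(1)=0$, $\psi'(1)=1$ and $\psi''(1)=-\frac1{d-1}<p-1$. Hence $\psi(a)\le(a^p-1)/p$ near $a=1$. Also $a\le a^p/p$ on $[0,1]$. The displayed sum is therefore at most $(\sum_ia_i^p-n)/p=0$. ∎

**Proof of Theorem 1.6.** Write $\theta_i=\theta(a_i)$ for $i\le n$.

(a) In Proposition 2.5 we have $\sum_{i\le n}\theta(b_i)^2\ge\sum_{i\le n}\theta_i^2=n$. So $\varepsilon\le2\rho$ by Lemma 2.4. On the other hand,
$$\theta(a_1)=\frac k{a_1+(k-1)\theta(a_1)}\ge\frac k{a_1+k}\ge\frac{2k}{n+k}\ge2\rho .$$
Hence $\psi(b_i)+\varepsilon(a_i-b_i)\le\psi(a_i)$ for $i\le n$. By (2.5) and the normalization, $\sum_{i\le n}\psi(a_i)=-k\sum_{i\le n}\log\theta_i$. Since $2\rho/d\le1/n$, the claim follows from (2.8).

(b) The forms $g_i=x_i(\sum_l\theta_lx_l^2)^j$, $i\le n$, are orthogonal by parity. By Lemma 2.1, $\|g_i\|^2=\kappa\,\mathbb E_{i,0}W^j$, where $W=\sum_l\theta_l^2Y_l\in[0,3/2]$. The first two moments of the Dirichlet distribution give
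$$\mathbb E_{i,0}W=\frac{n+2\theta_i^2}{n+2}\le1+\frac1n,\qquad\operatorname{Var}W\le\frac2n .$$
By Taylor's formula, $\|g_i\|^2\le\kappa(1+C_d/n)$.

Let $G$ have the eigenvectors $g_i$ with eigenvalues $\kappa a_i$ for $i\le n$, and place the remaining eigenvalues on the orthogonal complement. Then
$$f_G\ge\frac{q_1q_2^{k-1}}{1+C_d/n},\qquad\text{where}\quad q_1=\sum_{i\le n}a_ix_i^2,\quad q_2=\sum_{i\le n}\theta_ix_i^2 .$$
So $v(f_G)\le e^{C_d/d}\,v(q_1q_2^{k-1})$.

Let $Z$ have the beta distribution with parameters $c_1=n/d$ and $c_2=(k-1)n/d$, whose sum is $n/2$. We use (2.2) together with $\int q^{-n/2}d\sigma=(\det q)^{-1/2}$, valid for positive definite quadratic forms $q$. This gives
$$\frac{v(q_1q_2^{k-1})}{\omega_n}=\int q_1^{-c_1}q_2^{-c_2}d\sigma=\mathbb E\prod_{i\le n}\big(Za_i+(1-Z)\theta_i\big)^{-1/2}.$$
Put $w_i=a_i\theta_i/k$. By (1.1), $1-w_i=(k-1)\theta_i^2/k$, and so $\sum_iw_i=n/k$. The substitution $Z=e^y/(e^y+k-1)$ turns the expectation into
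$$\prod_{i\le n}\theta_i^{1/2}\cdot\frac{(k-1)^{c_2}k^{-n/2}}{\mathrm B(c_1,c_2)}\cdot\int_{\mathbb R}e^{-\varphi(y)/2}dy,\qquad\varphi(y)=\sum_{i\le n}\log(1-w_i+w_ie^y)-\frac{ny}k .$$
By Stirling's formula the middle factor is at most $C_d'\sqrt n$. Moreover $\varphi(0)=\varphi'(0)=0$, and
$$\varphi''(y)\ge e^{-|y|}\sum_iw_i(1-w_i)\ge e^{-|y|}\,\frac{(k-1)\,\theta(K)^2}{k^2}\,n .$$
Thus $\varphi(y)\ge c\,n\min\{y^2,|y|\}$ with $c=c(d,K)>0$. The integral is then at most $C'(d,K)/\sqrt n$, which proves (b). ∎

**Proof of Theorem 1.5.** For $s\le t\le k$ put
$$H(t)=Q(k)-Q(t)+\log A(t)+\frac1p\log\frac tk .$$
Then $H(k)=0$, and differentiation gives $tH'(t)=1/p-Q(t)$. Hence $H(s)=-\Delta$.

(a) Let $r=\lceil sn/k\rceil$ and $t=kr/n$, so that $s\le t\le k$ and $t-s\le k/n$. Take $a_i=A(t)\le A(s)$ for $i\le r$, and $a_i=0$ for $i>r$. By (2.7),
$$\sum_{i\le n}\theta(a_i)^2=\theta(0)^2\Big(n-\frac rt\Big)=n,\qquad\frac kn\sum_{i\le n}\log\theta(a_i)=Q(k)-Q(t).$$
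Let $G$ be the matrix given by Theorem 1.6(b) with $K=A(s)$. It satisfies $\|G\|_p/\|G_0\|_p=A(t)(t/k)^{1/p}$. Therefore
$$\mathrm{opt}_p\le\|G\|_p^{n/d}v(f_G)\le C(d,A(s))\,e^{nH(t)/d}\,\mathrm{ball}_p .$$
Since $H$ is Lipschitz on $[s,k]$, we have $nH(t)\le-n\Delta+C''(d,p)$.

(b) Scale a nonzero $G\succeq0$ so that $\sum_i(a_i/A(s))^p=ns/k$. Then $\|G\|_p/\|G_0\|_p=A(s)(s/k)^{1/p}$ and $a_1\le A(s)\,n^{1/p}$. Let $\Phi(a)=\frac k{sp}(a/A(s))^p$. On $(0,a_1]$ we have
$$\Phi'\ge\frac k{sA(s)}\,n^{1-1/p}.$$
Since $\eta n/2\le j$, the number $\varepsilon$ in Proposition 2.5 is always at most $2e^j\rho\le2e^jk/n$. As $p>1/2$, it follows that $\varepsilon\le\Phi'$ on $(0,a_1]$ for all $n\ge n_0(d,p)$. By (2.8) and Lemma 2.3,
$$d\log\frac{\omega_n}{v(f_G)}\le-nQ(k)+\sum_{i\le N}\Phi(a_i)=n\big(Q(s)-Q(k)\big).$$
This says that $\|G\|_p^{n/d}v(f_G)\ge e^{nH(s)/d}\,\mathrm{ball}_p$. ∎

**Proof of Theorem 1.3(b).** By Theorem 1.5(a), $\mathrm{opt}_p<\mathrm{ball}_p$ for all large $n$. By Lemma 2.6, no optimal form is then proportional to $|x|^d$. ∎

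## 4. Conclusion

The Euclidean ball remains optimal beyond the range where the problem is convex. In degrees $d=6,10,14,\dots$ it is optimal in all dimensions exactly for $p\ge p_d$. For $p$ slightly below $p_d$ it is still a local minimizer, but in high dimension it loses to sums of fewer than $n$ squares.

Two questions remain open. We have not determined the set of admissible exponents in a fixed dimension. We also do not know whether the upper bound of Theorem 1.5 is sharp for $p\le1/2$, where our estimate does not control a few very large eigenvalues of the Gram matrix.
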